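# GLOBAL CONVERGENCE RATES FOR RECURSIVE CYCLE SPINNING WITH GENERIC THRESHOLDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recursive cycle spinning denoises a signal by hard thresholding it in shifted wavelet bases, one after another. Fletcher, Ramchandran and Goyal showed that the iteration converges from every input, but gave no rate. Here, an explicit global rate is proven. It holds for unwindowed Lipschitz thresholds, for every input of finite length $N$, and for all values of a positive threshold offset outside a set of small measure. For Daubechies filters with $p$ vanishing moments, a fixed number of stages, and a bounded ratio of input energy to squared threshold, $O(N^{2p}\log N)$ iterations give any fixed relative accuracy. The exponent $2p$ is sharp. The dependence on the ratio is polynomial for one stage, at most exponential in general, and exponential for the three-stage Haar transform. Finally, for signals that thresholding preserves with a margin, the algorithm is shown to reach the ideal projection with high probability in white Gaussian noise of variance $\sigma^2$. With a fixed number of shifts, a margin slightly above $\sigma\sqrt{2\log N}$ suffices.

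## 1. INTRODUCTION

Hard thresholding in an orthogonal wavelet basis projects a noisy signal onto a subspace selected by the data. Shifting the basis changes the subspace. The cycle spinning method of Coifman and Donoho [6] averages the projections obtained from the different shifts.

Fletcher, Ramchandran and Goyal [10] proposed applying the thresholding operators in succession instead. Their main theorem states that, for finite signals and continuous thresholds, this *recursive cycle spinning* converges to a signal fixed by every operator. Their second theorem identifies the limit when the noise has sufficiently small Euclidean norm. Neither says how long the algorithm must run.

The difficulty is that the algorithm can come almost to rest, change one thresholding decision, and then move toward a different limit. In this work, both the number and the times of such changes are bounded. The number is bounded by an energy argument, valid in any Hilbert space when the thresholds stay above a positive level (Theorem 1). A late change requires a threshold to lie extremely close to a value determined by the earlier decisions. Counting the possible decisions gives the main result, an explicit global rate for Lipschitz thresholds with a generic offset (Theorem 2). Examples show that neither positivity nor genericity can be dropped. Both theorems concern thresholding without windows.

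The limit is then related to the true signal under Gaussian noise and a margin condition (Theorem 3). The last section evaluates the bounds for Daubechies filters and gives lower bounds.

## 2. WAVELET DENOISING TECHNIQUES

### 2.1. Basic Denoising

The observation is

$$y=x+d, \tag{1}$$

where $x$ is the true signal and $d$ is noise. Signals lie in a real Hilbert space $\mathcal H$, such as $\mathbb R^N$ or $\ell^2(\mathbb Z)$. There are $M\ge2$ shifts, and $(\psi_{i,k})_k$ denotes the orthonormal family of detail wavelets for shift $i$. The general results use only orthonormality.

On input $v$, coefficient $k$ of shift $i$ is compared with the threshold $t+\phi_{i,k}(v)$, where $t>0$ is the *offset* and $\phi_{i,k}\ge0$. Writing $g_{i,k}(v)=|\langle v,\psi_{i,k}\rangle|-\phi_{i,k}(v)$, the hard thresholding operator [8] is

$$D_i(v)=v-\sum_{k:\ g_{i,k}(v)<t}\langle v,\psi_{i,k}\rangle\psi_{i,k}. \tag{2}$$

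Coefficients with $g_{i,k}(v)\ge t$ are *kept*. A constant threshold has $\phi=0$. The level used in [10], three times the root mean square of the subband, is a 3-Lipschitz choice of $\phi$. On a ball in $\mathbb R^N$, all positive continuous thresholds have the form $t+\phi$.

### 2.2. Cycle Spinning and Products of Projections

Standard cycle spinning returns the mean of the $D_i(y)$. The recursive version is

$$\hat x_0=y,\qquad \hat x_{\ell+1}=D_{\ell\bmod M}(\hat x_\ell). \tag{3}$$

Variants were compared experimentally in [9]. A different, convex form of cycle spinning was analyzed in [14].

Each step of (3) is an orthogonal projection. In finite dimensions, a product drawn from finitely many projections, each used infinitely often, converges to the projection onto the intersection of their ranges [2]. Güntürk and Thao [11] strengthened this by showing that every positive power of the step lengths is summable; see also [4]. These results give no time by which the error is small. In infinite dimensions, such products can fail to converge in norm [15]. Periodic products do converge [12], with rates governed by angles between the subspaces [3], but the projections in (3) need not be periodic.

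For iterative hard thresholding in sparse approximation, Blumensath and Davies [5] used the jump of the thresholding function to show that the support eventually freezes, and Lu [16] bounded the number of support changes. Theorem 1 adapts that idea. Excluding a small set of parameters, as in Theorem 2, follows the viewpoint of smoothed analysis [20].

## 3. RECURSIVE CYCLE SPINNING

### 3.1. Motivating Examples

Two examples show what a rate theorem must exclude. Both use the periodic one-stage Haar transform, for which zeroing a coefficient averages two adjacent samples. Even steps test the pairs $(0,1),(2,3),\dots$, and odd steps test the other adjacent pairs.

*Vanishing thresholds.* Let $y=(-1,0,0,1)$. At odd steps average only the pair $(1,2)$. At even steps average exactly one of $(0,1)$ and $(2,3)$, choosing each infinitely often. By [2], $\hat x_\ell\to0$.

Before each even step the samples satisfy $v[0]<v[1]=v[2]<v[3]$. Hence the norm decreases strictly and $v[3]>0$. Also, $v[3]$ does not move while $(0,1)$ is being chosen. Given any $\epsilon_\ell\to0$, sufficiently long runs of that choice therefore give $\|\hat x_\ell\|>\epsilon_\ell$ infinitely often.

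Continuous thresholds produce this orbit. At an iterate $v$, assign the threshold $2\|v\|$ to the coefficient to be zeroed and $0$ to the others. This is continuous on the closure of the orbit and extends by Tietze's theorem. Thus the hypotheses of [10, Theorem 1] permit arbitrarily slow convergence.

*Near ties.* Let $y=(1,1,-2,4,20,20)$, $\phi=0$ and $\sqrt2\,t=4+\epsilon$, with $0<\epsilon<1$. At first only the first three samples mix, and the pair $(2,3)$ has difference $4+2\cdot4^{-j}$ at step $2j$. The sample equal to $4$ therefore stays fixed for at least $\log_2(2/\epsilon)$ steps. It then mixes with the first three, and the limit is $(1,1,1,1,20,20)$. So even for one input, no rate is uniform in $t$.

### 3.2. The Algorithm with Fixed Decisions

A *pattern* is a list $(U_0,\dots,U_{M-1})$ of kept sets. Its *size* is $\max_i|U_i|$. Let $Q_i$ be the projection onto the closed span of the $\psi_{i,k}$ with $k\notin U_i$, and put

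$$P_i=I-Q_i,\qquad L=\sum_iQ_i,\qquad R=\bigcap_i\ker Q_i .$$

Subscripts on $P$ and $Q$ are read modulo $M$. Let $\Pi$ be the projection onto $R$.

The *gap* of the pattern is the largest $\gamma\in[0,1]$ such that $\langle Lv,v\rangle\ge\gamma\|v-\Pi v\|^2$ for all $v$. Let $\gamma_s$ be the infimum of the gaps of patterns of size at most $s$. It is positive in finite dimensions.

The next lemma collects known types of estimates, with the constants needed below. Part (b) is a form of Sakai's inequality [18], part (c) is as in [3], and part (d) is the noncommutative union bound [19]. The proof applies to any $M$ orthogonal projections.

**Lemma 1** *Let $v_{\ell+1}=P_\ell v_\ell$ and $\Delta(n,m)=\|v_n\|^2-\|v_m\|^2$. For $n\le m$:*

*(a) $\langle Lv_n,v_n\rangle\le M^2\Delta(n,n+M)$.*

*(b) $\|v_n-v_m\|^2\le8M\Delta(n,m)$, and $v_\ell\to\Pi v_0$.*

*(c) $\|v_m-\Pi v_n\|\le\|v_n\|\exp\big(-\frac{\gamma}{2M^2}\lfloor\frac{m-n}{M}\rfloor\big)$.*

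*(d) $\|v_m-v_0\|^2\le\lceil m/M\rceil\langle Lv_0,v_0\rangle$.*

*Proof.* Put $r_\ell=v_\ell-v_{\ell+1}=Q_\ell v_\ell$, so that $\Delta(n,m)=\sum_{n\le\ell<m}\|r_\ell\|^2$. Since $Q_\ell v_{\ell+1}=0$,

$$\|Q_\ell v_n\|^2\le\|v_n-v_{\ell+1}\|^2\le M\Delta(n,n+M),\qquad n\le\ell<n+M. \tag{4}$$

Summing gives (a). As $\Pi v_\ell$ is constant, (a) shows that $M$ steps multiply the squared distance to $R$ by at most $1-\gamma/M^2$. This gives (c). Part (d) follows by iterating the orthogonal decomposition $v_{\ell+1}-v_0=P_\ell(v_\ell-v_0)-Q_\ell v_0$.

For (b), write $\Delta=\Delta(n,m)$. If $m-n\le M$, use Cauchy–Schwarz. Otherwise some block $[a,a+M)\subseteq[n,m)$ has $\Delta(a,a+M)\le2M\Delta/(m-n)$. By (4), $\|Q_iv_a\|^2\le2M^2\Delta/(m-n)$ for all $i$. Now

$$\|v_\ell-v_a\|^2-\|v_{\ell+1}-v_a\|^2=\|r_\ell\|^2-2\langle r_\ell,Q_\ell v_a\rangle .$$

Over $n\le\ell<m$, the absolute values of these terms sum to at most $(1+2\sqrt2M)\Delta\le4M\Delta$. Hence $\|v_n-v_a\|^2+\|v_m-v_a\|^2\le4M\Delta$, which gives the inequality. The sequence is therefore Cauchy. Its limit lies in every $\ker Q_i$, so it equals $\Pi v_0$. ∎

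### 3.3. Windowed Thresholding

The experiments in [10] also keep the neighbors of large coefficients. More generally, call a rule *windowed* if its kept set for shift $i$ is a fixed function of $\{k:g_{i,k}(v)\ge t\}$. Theorems 1 and 2 do not cover such rules, but Theorem 3 and the following statement do.

**Proposition 1** *Consider a windowed rule on $\mathbb R^N$ with continuous $\phi_{i,k}$. For every $y$ and all but countably many $t$, the algorithm eventually follows one pattern and converges geometrically.*

*Proof.* From some step $a$ on, each projection used is used infinitely often. By [2], the limit is the projection of $\hat x_a$ onto the intersection of their ranges. There are countably many finite products of the available projections, so the limit lies in a countable set that does not depend on $t$. Exclude the values $t=g_{i,k}(z)$ with $z$ in this set. For any other $t$, all decisions are constant near the limit, and Lemma 1(c) applies. ∎

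## 4. CONVERGENCE ANALYSIS

Consider the rule (2). Fix $\tau>0$ and a positive integer $B\ge\|y\|^2/\tau^2$, and put

$$K=2M^2B .$$

Let $S_\ell$ be the set kept at step $\ell$, with $S_\ell=\emptyset$ for $\ell<0$. Call $\ell\ge0$ a *switch* if $S_\ell\ne S_{\ell-M}$.

**Theorem 1** *Let $\mathcal H$ be any real Hilbert space, let the $\phi_{i,k}\ge0$ be arbitrary, and let $t\ge\tau$. Then*

$$\sum_{\ell\ge0}|S_\ell\,\triangle\,S_{\ell-M}|<K, \tag{5}$$

$$\|\hat x_n-\hat x_m\|^2\le8MK\big(\|\hat x_n\|^2-\|\hat x_m\|^2\big),\qquad n\le m. \tag{6}$$

*In particular, $\hat x_\ell$ converges in norm to a signal $\hat x_\infty$. If the $\phi_{i,k}$ are continuous, then $D_i(\hat x_\infty)=\hat x_\infty$ for every $i$.*

*Proof.* The norms $\|\hat x_\ell\|$ do not increase, and the squared step lengths sum to at most $\|y\|^2$. Bessel's inequality gives $|S_\ell|\le B$.

If $\ell\ge M$ and $k\in S_\ell\setminus S_{\ell-M}$, that coefficient is zero in $\hat x_{\ell-M+1}$ and has magnitude at least $\tau$ in $\hat x_\ell$. Hence

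$$\tau^2|S_\ell\setminus S_{\ell-M}|\le\|\hat x_\ell-\hat x_{\ell-M+1}\|^2\le(M-1)\sum_{j=\ell-M+1}^{\ell-1}\|\hat x_{j+1}-\hat x_j\|^2 .$$

Including the first cycle, there are at most $((M-1)^2+M)B<K/2$ insertions into the kept sets. Every removal follows an insertion, so (5) holds.

The switches divide time into at most $K$ *phases* $[a,b)$, each beginning at $0$ or at a switch. In a phase, $\hat x_a,\dots,\hat x_b$ follow the pattern formed by $S_{a-M+1},\dots,S_a$. Applying Lemma 1(b) in each phase and then Cauchy–Schwarz gives (6), and hence convergence.

In the last phase, the zeroed coefficients tend to zero. For the kept ones, the inequality $g_{i,k}\ge t$ passes to the limit by continuity. Thus the limit is fixed by every $D_i$. ∎

Theorem 1 does not say when the last switch occurs. The main result supplies this. Logarithms without a subscript are natural.

**Theorem 2** *Suppose that the $\phi_{i,k}\ge0$ are $\Lambda$-Lipschitz and that $\gamma=\gamma_B>0$. For $0<\delta<1$, put*

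$$\ell_*=\frac{6M^3K}{\gamma}\Big(7K\log\frac K\gamma+\log\frac{1+\Lambda}{\delta}\Big).$$

*For every $y$ with $\|y\|^2\le B\tau^2$, the following holds for all $t\ge\tau$ outside a set, depending on $y$, of Lebesgue measure at most $\delta\tau$. No switch occurs after $\ell_*$, and*

$$\|\hat x_\ell-\hat x_\infty\|\le2\|y\|\exp\Big(-\frac{\gamma(\ell-\ell_*)}{2M^3}\Big),\qquad\ell\ge\ell_*. \tag{7}$$

*Proof.* Set

$$u=14K\log\frac K\gamma+2\log\frac{1+\Lambda}\delta,\qquad h=M\Big(\Big\lceil\frac{2M^2u}{\gamma}\Big\rceil+1\Big),\qquad\eta=\tau\sqrt B\,e^{-u}.$$

Then $h\le3M^3u/\gamma$, $Kh\le\ell_*$ and $\eta\le\tau/2$. Call $t$ *bad* if some finite phase is longer than $h$. If $t$ is not bad, the last phase begins before $Kh$, and Lemma 1(c) gives (7). It remains to measure the bad set.

*Counting histories.* For bad $t$, let $[a,b)$ be the first finite phase longer than $h$, so that $a<Kh$. Call $(S_0,\dots,S_a)$ the *history* of $t$.

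A history is determined by the sizes $|S_0|,\dots,|S_a|$. Indeed, if two offsets give the same sets before step $\ell$, they give the same $\hat x_\ell$. Their kept sets at step $\ell$ are then nested, and so are equal if their sizes agree.

By (5), the integer vector $(|S_\ell|-|S_{\ell-M}|)_{0\le\ell\le a}$ is a sum of $K$ vectors, each zero or a signed coordinate vector. The number of histories is therefore at most

$$Kh\,(2Kh+1)^K\le(3Kh)^{K+1}.$$

*Locating the offset.* The history determines $\hat x_a$ and the pattern of the phase, and hence the point $z=\Pi\hat x_a$. By Lemma 1(c), both $\hat x_{b-M}$ and $\hat x_b$ lie within $\eta$ of $z$.

Let $i=b\bmod M$ and choose $k\in S_b\triangle S_{b-M}$. Then $t$ lies between $g_{i,k}(\hat x_{b-M})$ and $g_{i,k}(\hat x_b)$, so

$$|t-g_{i,k}(z)|\le(1+\Lambda)\eta .$$

This coefficient is kept at one of the two steps, so $|\langle z,\psi_{i,k}\rangle|\ge\tau/2$. By Bessel's inequality, at most $4MB$ pairs $(i,k)$ have this property. The bad offsets with a given history thus have measure at most $8MB(1+\Lambda)\eta$.

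*Summing.* Note that $K\ge8$, $3Kh\le K^4u/\gamma$ and $8MB^{3/2}\le K^2$. Also,

$$u^{K+1}\le(2K+2)^{K+1}e^{u/2}\le K^{2K+2}e^{u/2}.$$

The bad set therefore has measure at most

$$\tau\Big(\frac{K^4u}{\gamma}\Big)^{K+1}K^2(1+\Lambda)e^{-u}\le\tau\Big(\frac K\gamma\Big)^{7K}(1+\Lambda)e^{-u/2}=\delta\tau .\qquad∎$$

For a constant threshold, the noise itself supplies the required genericity.

**Corollary 1** *Let $\phi=0$ and fix $t>0$. In (1), let $x\in\mathbb R^N$ be arbitrary and let $d$ be white Gaussian noise of variance $\sigma^2>0$. For $0<\alpha<1/3$, the bound (7) holds with probability at least $1-3\alpha$, where $\Lambda=0$,*

$$B=\Big\lceil t^{-2}\big(\|x\|+\sigma\sqrt N+\sigma\sqrt{2\log(1/\alpha)}\big)^2\Big\rceil,\qquad\delta=\frac{\alpha^2}{\sqrt{N+\|x\|^2/\sigma^2}} .$$

*Proof.* Gaussian concentration gives $\|y\|^2\le Bt^2$ with probability at least $1-\alpha$. Let $\lambda$ be independent of $y$ and uniform on $[1,1+\delta/\alpha]$. By Theorem 2 with $\tau=t$, (7) fails for input $y$ and offset $\lambda t$ with probability at most $2\alpha$. By scaling, the same is true for input $y/\lambda$ and offset $t$.

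For each $\lambda$, the relative entropy of the law of $y/\lambda$ with respect to that of $y$ is

$$\frac N2(\lambda^{-2}-1+2\log\lambda)+\frac{\|x\|^2(1-1/\lambda)^2}{2\sigma^2}\le(\lambda-1)^2\Big(N+\frac{\|x\|^2}{\sigma^2}\Big)\le\alpha^2 .$$

By Pinsker's inequality, replacing $y/\lambda$ by $y$ changes the probability by at most $\alpha$. ∎

Relating the limit to $x$ requires an assumption on $x$. Say that a rule on $\mathbb R^N$, possibly windowed, has *margin* $\mu$ at $x$ if there is a pattern with $x\in R$ and the following property. Shift $i$ keeps exactly $U_i$ on every input $v$ for which all $N$ transform coefficients of $v-x$ at that shift have magnitude less than $\mu$.

With positive thresholds, the assumptions of [10, Theorem 2] give a positive margin, and $R$ is the intersection considered there. For example, if $\phi=0$ and every nonzero detail coefficient of $x$ has magnitude at least $2t$, then $\mu=t$.

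Let $d_0=d$ and $d_{\ell+1}=P_\ell d_\ell$ be the errors obtained when all decisions follow this pattern.

**Theorem 3** *Suppose that the rule has margin $\mu$ at $x$, that $d$ is white Gaussian noise of variance $\sigma^2$, and that $\theta=\mu/\sigma\ge1$. With probability at least*

$$1-50M^2N\theta^2e^{-\theta^2/2},$$

*every decision follows the pattern, so that $\hat x_\ell=x+d_\ell$ for all $\ell$ and $\hat x_\infty=\Pi y$.*

*Proof.* By induction, it suffices that for each $\ell$ all coefficients of $d_\ell$ at shift $\ell\bmod M$ have magnitude less than $\mu$. Fix a shift $i$ and one of its basis vectors $\psi$. Then

$$\langle d_{i+jM},\psi\rangle=\langle d,w_j\rangle,\qquad w_j=P_0P_1\cdots P_{i+jM-1}\psi .$$

The $w_j$ lie on one orbit of the projections taken in reverse cyclic order. Put $\xi_j=\langle d,w_j\rangle/\sigma$ and $s_j=8M\|w_j\|^2$. Lemma 1(b) gives $E(\xi_j-\xi_{j'})^2\le|s_j-s_{j'}|$.

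Two Gaussian inequalities are now used [1, Ch. 2]. By the Sudakov–Fernique inequality, increasing the mean square increments of a centered Gaussian process cannot decrease its expected supremum. By the Borell–TIS inequality, if the variances are at most one, the supremum exceeds its mean by $r$ with probability at most $e^{-r^2/2}$.

Divide $[0,8M]$ into at most $9M\theta^2$ intervals of length at most $\theta^{-2}$. Over the indices $j$ with $s_j$ in one interval, comparison with Brownian motion gives $E\sup\xi_j\le1/\theta$. Hence

$$\Pr(\sup\xi_j\ge\theta)\le e^{-(\theta-1/\theta)^2/2}\le e^{1-\theta^2/2}.$$

Sum over both signs, all intervals and the $MN$ basis vectors, and use $18e<50$. The limit is identified by Lemma 1(b). ∎

A norm condition $\|d\|<\mu$ would require $\mu$ of order $\sigma\sqrt N$. For fixed $M$ and $\epsilon>0$, Theorem 3 requires only $\mu\ge(1+\epsilon)\sigma\sqrt{2\log N}$. This is the level familiar from a single thresholding pass [8, 13], although infinitely many passes are controlled.

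The constant cannot be lowered if every decision is to be correct. Suppose that a fixed fraction of the detail coefficients of $x$ at shift $0$ vanish, and that the threshold is $\mu=(1-\epsilon)\sigma\sqrt{2\log N}$. The first step then keeps a pure noise coefficient with probability tending to one.

## 5. RESULTS FOR DAUBECHIES FILTERS

Consider the periodic $J$-stage transform with the Daubechies filters having $p$ vanishing moments [7]. Here $M=2^J$ divides $N$. The letters $c$ and $C$ denote positive constants that depend only on $p$ and $J$ and may change between occurrences.

The lowpass and highpass filters $H$ and $G$ have algebraic taps, and

$$c|\omega|^p\le|G(e^{\mathrm i\omega})|\le C|\omega|^p,\qquad|\omega|\le\pi .$$

Identify filters with circular convolutions. The level-$j$ coefficients of $v$ over all shifts are the entries of $\Psi_jv$, each occurring in $M/2^j$ shifts, where

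$$\Psi_j(z)=G(z^{2^{j-1}})\prod_{r=0}^{j-2}H(z^{2^r}).$$

Consequently, for every pattern,

$$\langle Lv,v\rangle\le C\omega_0^{2p}\|v\|^2\quad\text{if the frequencies of }v\text{ lie in }[-\omega_0,\omega_0]. \tag{8}$$

### 5.1. Number of Iterations

**Theorem 4** *In the setting of Theorem 2, let $0<\epsilon<1$. Outside the exceptional set of offsets, $\|\hat x_\ell-\hat x_\infty\|\le\epsilon\|y\|$ whenever*

$$\ell\ge F(B)\,N^{2p}\log\frac{BN(1+\Lambda)}{\delta\epsilon},\qquad F(B)=\begin{cases}CB^2,&J=1,\\ e^{CB},&J\ge2.\end{cases}$$

*Conversely, there is a nonzero input with $B=1$ such that, for every $t\ge\tau$, $\|\hat x_\ell-\hat x_\infty\|\ge\|y\|/2$ for all $\ell\le cN^{2p}$.*

*Proof.* For the converse, take a multiple of $\cos(2\pi n/N)$ with norm less than $\tau$. No detail coefficient is ever kept, $R$ consists of the constants, and the limit is zero. Apply (8) and Lemma 1(d).

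The upper bound follows from Theorem 2 once it is shown that, for $s\ge1$,

$$\gamma_s\ge e^{-Cs}N^{-2p},\qquad\text{and}\qquad\gamma_s\ge cN^{-2p}\ \text{ if }J=1. \tag{9}$$

Fix a pattern of size at most $s$ and a signal $v$, and put $\rho^2=\langle Lv,v\rangle$. Let $Z$ be the set of pairs $(j,n)$ for which $(\Psi_jv)[n]$ is zeroed in some shift. These entries have squared sum at most $\rho^2$, and their vanishing defines $R$. At most $Ms$ pairs lie outside $Z$.

*Reduction to a small system.* Let $\Gamma$ be the greatest common divisor of the $\Psi_j$. There are finite filters $A_j,E_j$ with algebraic taps such that $\Psi_j=A_j\Gamma$ and $\sum_jE_jA_j=1$. Moreover $\Gamma(1)=0$, and $|\Gamma(e^{\mathrm i\omega})|\ge c|\omega|^p$ because $\Gamma$ divides $G$.

Put $f=\Gamma v=\sum_jE_j\Psi_jv$. Let $W$ be the set of positions at which this sum uses an entry outside $Z$, and let $f_W$ equal $f$ on $W$ and zero elsewhere. Then $|W|\le Cs$ and $\|f-f_W\|\le C\rho$. Consider the following equations for a signal $f'$ supported on $W$:

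$$(A_jf')[n]=0\ \text{ for }(j,n)\in Z,\qquad\sum_nf'[n]=0. \tag{10}$$

Since $f$ sums to zero, $f_W$ satisfies each equation up to an error of at most $C\sqrt N\rho$.

*Correcting the errors.* If $W$ is empty, take $f'=0$. Otherwise, multiply the matrix of (10) by a fixed integer so that its entries are algebraic integers in a fixed number field. In every conjugate of this matrix, the last row has norm at most $C\sqrt s$ and the other rows have norm at most $C$.

By Hadamard's inequality, all conjugates of all minors have magnitude at most $e^{Cs}$. The product of the conjugates of a nonzero minor is a nonzero integer, so that minor has magnitude at least $e^{-Cs}$. Cramer's rule, applied to a nonsingular submatrix of maximal order, now corrects $f_W$ to a solution $f'$ of (10) with

$$\|f-f'\|_1\le\kappa\sqrt N\rho,\qquad\kappa=e^{Cs}.$$

If $J=1$, take $\Gamma=G$ and $A_1=E_1=1$. Only the last equation of (10) is then nontrivial. Changing one entry of $f_W$ solves it, so $\kappa=2$ suffices.

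*Inverting the filter.* The signal $f-f'$ sums to zero, so it equals $\Gamma w$ for some $w$ of mean zero. By Parseval's identity,

$$\|w\|^2\le\frac{C\|f-f'\|_1^2}{N}\sum_{m\ge1}\Big(\frac Nm\Big)^{2p}\le C\kappa^2N^{2p}\rho^2 .$$

Finally, $\Gamma(v-w)=f'$, so $v-w\in R$ by (10). This proves (9). ∎

### 5.2. An Exponentially Slow Example

With one stage and bounded samples, $B=O(N)$ for fixed $\tau$, and Theorem 4 gives a polynomial number of iterations. With three stages this fails, even on a whole interval of thresholds.

**Theorem 5** *Consider the three-stage Haar transform with $\phi=0$ and $N=24(m+1)$, $m\ge1$. There is an input with $|y[n]|\le19$ such that, for every $t\in[1/2,1]$,*

$$\|\hat x_\ell-\hat x_\infty\|\ge1/6\qquad\text{for all }\ell\le81^m/18 .$$

*Proof.* Up to sign and position, the level-$j$ coefficients of $v$ are $2^{-j/2}c_j[n]$, where

$$\begin{aligned}c_1[n]&=v[n]-v[n-1],\\ c_2[n]&=c_1[n-1]+2c_1[n]+c_1[n+1],\\ c_3[n]&=c_2[n-2]+2c_2[n]+c_2[n+2].\end{aligned}$$

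Given a number $b$ and a sequence $(a_i)$ of period $N/4$, define $v(b,a)$ on positions $4i,\dots,4i+3$ as

$$(-1)^i\,(-b-a_i,\ -b+a_i,\ b-a_{i+1},\ b+a_{i+1}).$$

This signal has mean zero and squared norm $4\sum_i(b^2+a_i^2)$. On the same positions,

$$\begin{aligned}(-1)^ic_1&=(0,\ 2a_i,\ 2b-a_i-a_{i+1},\ 2a_{i+1}),\\ (-1)^ic_2&=(0,\ 2b+3a_i-a_{i+1},\ 4b,\ 2b-a_i+3a_{i+1}),\\ (-1)^ic_3&=(0,\ 4b+a_{i-1}+2a_i+a_{i+1},\ 8b,\ 4b+a_i+2a_{i+1}+a_{i+2}).\end{aligned}$$

Conversely, any signal with $c_1[4i]=c_2[4i]=c_3[4i]=0$ for all $i$ is a constant plus some $v(b,a)$. The first two conditions give $c_1[4i-1]=-c_1[4i+1]$, which defines $a_i$. The third makes $c_2[4i+2]$ alternate, which defines $b$. These data determine $c_1$.

Let $a^*$ consist of $m$ copies of $(-3,1,13)$ followed by $m+2$ copies of $(-3,13,1)$, and put $x=v(5,a^*)$. For the consecutive pairs $(-3,1)$, $(1,13)$ and $(13,-3)$, the triple

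$$(2b-a_i-a_{i+1},\ \ 2b+3a_i-a_{i+1},\ \ 2b-a_i+3a_{i+1})$$

equals $(12,0,16)$, $(-4,0,48)$ and $(0,52,-12)$, respectively. Reversing a pair exchanges the last two entries. The three entries of $(-1)^ic_3$ after the first are at least $8$. Thus each block has exactly one zero besides those at $4i$, and all nonzero detail coefficients of $x$ have magnitude at least $\sqrt2$.

Take the pattern that keeps precisely the nonzero coefficients of $x$. For $v(0,a)$, its constraints read $a_{i+1}=\beta_ia_i$, where $\beta$ consists of $m$ copies of $(3,3,-1)$ followed by $m+2$ copies of $(-1,\frac13,\frac13)$. The product of the $\beta_i$ is $1/81$, so the only periodic solution is $a=0$. Hence $R$ is spanned by $x$ and the constants.

Now set $a_0=1$, impose every recurrence except the last, and put $w=v(0,a)$. The only violated constraint is an entry of $c_2$ of magnitude $3-1/27$, which occurs in two shifts. Therefore $\langle Lw,w\rangle\le9/2$. On the other hand, $a_{3m}=(-9)^m$ and $a^*_{3m}=-3$, so

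$$\|w-\Pi w\|^2\ge\min_\lambda\,4\big(25\lambda^2+((-9)^m+3\lambda)^2\big)\ge81^m .$$

Let $d$ be $w-\Pi w$ rescaled to norm $1/3$, and let $y=x+d$. Then $|y[n]|\le19$ and $\langle Ld,d\rangle\le81^{-m}/2$.

Since $1/3<t<\sqrt2-1/3$, induction shows that the algorithm always follows this pattern and stays within $1/3$ of $x$. Its limit is $x$. By Lemma 1(d), $\|\hat x_\ell-y\|\le1/6$ for $\ell\le81^m/18$, and the claim follows. ∎

### 5.3. Mean Square Error

The simulations in [10] show a rapid initial fall in error followed by slow improvement. For the errors $d_\ell$ of Theorem 3, the decay exponent can be found exactly.

**Theorem 6** *For a fixed pattern of size $s$, white noise of variance $\sigma^2$, and $j\ge1$,*

$$c\,\sigma^2Nj^{-1/(2p)}\le E\|d_{jM}\|^2\le\sigma^2\big(2s+1+CNj^{-1/(2p)}\big).$$

*Proof.* Let $T=P_{M-1}\cdots P_0$ and $\Sigma_j=T^j(T^j)^*$. Then $0\preceq\Sigma_j\preceq I$ and $E\|d_{jM}\|^2=\sigma^2\operatorname{tr}\Sigma_j$.

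By (8) and Lemma 1(d), $\|T^jv\|\ge\|v\|/2$ when the frequencies of $v$ have magnitude at most $cj^{-1/(2p)}$. Such signals form a space of dimension at least $cNj^{-1/(2p)}$, which gives the lower bound.

The upper bound follows Nash's method [17]. The first-level coefficients of shifts $0$ and $1$ show that $L$ dominates $G^*G$ minus an operator of rank at most $2s$. Hence $L$ has at most $2s+1+CN\lambda^{1/(2p)}$ eigenvalues below any $\lambda>0$. With $e_j=\operatorname{tr}\Sigma_j-2s-1$, Lemma 1(a) gives

$$M^2(e_j-e_{j+1})\ge\operatorname{tr}(L\Sigma_j)\ge\lambda\big(e_j-CN\lambda^{1/(2p)}\big).$$

If $e_j>0$, choose $\lambda$ so that the last factor is $e_j/2$. This yields $e_j-e_{j+1}\ge cN^{-2p}e_j^{2p+1}$. By convexity, $e_{j+1}^{-2p}-e_j^{-2p}\ge cN^{-2p}$ as long as $e_{j+1}>0$. Since $e_j$ is nonincreasing, summing gives $e_j\le CNj^{-1/(2p)}$. ∎

For comparison, standard cycle spinning with the same correct decisions has error $M^{-1}\sum_iP_id$. Each $P_i$ has rank at least $N/M$, so this average has trace at least $N/M$, and its expected squared error is at least $\sigma^2N/M^2$. For a fixed number of stages, that error grows linearly with $N$. The limiting error of the recursion with those decisions is at most $(2s+1)\sigma^2$.
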